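# From Stationary Points to Equilibria: An Anchored Nikaido-Isoda Method for Zero-Sum Games That Are Regular After a Convex Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsaknakis and Hong proved that stochastic descent on the regularized Nikaido-Isoda (RNI) function reaches a neighborhood of a stationary point of that function. Such a point need not be a first-order Nash equilibrium (FNE). We strengthen the conclusion to convergence to an FNE for games that become *regular* when a known smooth convex function is added to the payoff. Regular means that the FNE depends in a Lipschitz way on linear perturbations. We allow arbitrary closed convex strategy sets. We assume mean-square smooth stochastic gradients of bounded variance, and a lower-boundedness condition that is automatic on compact sets. A single-loop method then finds an $\epsilon$-FNE with $O(\epsilon^{-3})$ stochastic gradients, and this exponent is optimal for the class. The class contains nonconvex-nonconcave games that have many isolated equilibria and satisfy no weak Minty condition. Without regularity, the same bound holds outside the event that some iterate witnesses its failure.

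## 1 INTRODUCTION

We study the stochastic zero-sum game

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ f(x,y)=\mathbb E_w[F(x,y;w)],\tag{1}$$

where $f$ may be nonconvex in $x$ and nonconcave in $y$. Its FNEs are the zeros of the RNI function

$$P(x,y)=\max_{x'\in\mathcal X,\,y'\in\mathcal Y}\Big\{f(x,y')-f(x',y)-\tfrac L2\|x-x'\|^2-\tfrac L2\|y-y'\|^2\Big\},\tag{2}$$

provided $L$ exceeds the smoothness constants.

Tsaknakis and Hong (2021, Theorem 1) analyze stochastic descent on $P$ for compact sets, smooth samples and bounded variance. With $T$ iterations, batch size $b$ and small best-response error $\delta$, they bound the average squared gradient mapping of $P$ by $O(1/T+1/\sqrt b+\delta)$. Making this at most $\epsilon^2$ takes $O(\epsilon^{-6})$ samples.

A faster rate for that quantity would still not produce an equilibrium. For $f(x,y)=x$ on $[0,10]\times\{0\}$ with $L=2$, every $x\ge1/2$ is stationary for $P$, although the only FNE is $x=0$. We therefore improve the conclusion of the theorem. Some structure is necessary for this, since finding an FNE takes exponentially many queries in general (Bernasconi et al., 2026).

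### 1.1 Related Work

**Stationarity of the RNI function.** Minimizing (2) is a nonconvex-strongly-concave problem. Variance reduction gives stationarity for such problems at cost $O(\epsilon^{-3})$ (Luo et al., 2020; X. Zhang et al., 2022; H. Zhang et al., 2026).

**Convergence to FNEs.** Guarantees without concavity are known under weak Minty conditions (Diakonikolas et al., 2021; Alacaoglu et al., 2024), under interaction dominance (Grimmer et al., 2023), and for unconstrained sufficiently bilinear games (Abernethy et al., 2019; Loizou et al., 2020). Two recent works are closest to ours, and both use exact gradients.

- Su et al. (2026) prove linear convergence to the unique critical point of a uniformly nondegenerate function. This is the unconstrained, zero-shift case of our class.
- Dong et al. (2026) add one player's regularized gap to $f$ as a penalty. They obtain $\widetilde O(\epsilon^{-2})$ complexity for unconstrained games in which that player's stationary points are locally nondegenerate.

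**Ideas that we use.** Regularity has long been used to exclude spurious stationary points of gap functions (Fukushima, 1992), and Su et al. give a quantitative version for their merit function. Combining a merit function with the payoff follows Dong et al. The slowly moving anchor comes from smoothed descent-ascent (J. Zhang et al., 2020). Our envelope is a dual functional in the style of Toland (1978) and Clarke and Ekeland (1980), and its use across a spectral gap is related to Amann and Zehnder (1980). The gradient estimators are those of Cutkosky and Orabona (2019).

### 1.2 Contributions

Suppose that $f+\psi$ is $\mu$-regular for a known convex $\theta$-smooth function $\psi$, and that Assumptions 1 and 2 below hold.

- We bound the FNE residual itself, with constraints and noise, and without inner best-response solves (Theorem 1). This residual dominates the measure of Tsaknakis and Hong up to a constant.
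- The leading term of the complexity is $(\theta/\mu)^3\ell\Delta\sigma/\epsilon^3$, where $\ell$ is the smoothness, $\sigma^2$ the variance and $\Delta$ an initial gap. For bounded payoffs and $\theta=O(\mu)$, this term is free of the condition number $\ell/\mu$ (Corollary 1).
- For payoffs bounded below and a suitable starting point, local regularity suffices up to a controlled failure probability (Appendix B).

To our knowledge, no polynomial bound was known for this whole class, even with exact gradients. The proof has two main ingredients. First, a point and its best responses yield two equilibria of perturbed games, even under constraints. Second, the estimation error shared by these two points can be treated as a perturbation of the game instead of an error in the descent direction.

## 2 PRELIMINARIES

Write $z=(x,y)$, $\mathcal Z=\mathcal X\times\mathcal Y\subseteq\mathbb R^n$ and $S=\operatorname{diag}(I,-I)$. Let $\Pi$ be the projection onto $\mathcal Z$ and $N(z)$ the normal cone. The FNE residual is

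$$R(z)=\operatorname{dist}\big(0,\ S\nabla f(z)+N(z)\big).$$

A random point is an *$\epsilon$-FNE* if $\mathbb E[R(z)^2]\le\epsilon^2$. The letter $C$ denotes absolute constants.

**Assumption 1.** The sets $\mathcal X,\mathcal Y$ are nonempty, closed and convex, and $f$ is continuously differentiable near $\mathcal Z$. For $z,\tilde z\in\mathcal Z$ we have $\mathbb E\nabla F(z;w)=\nabla f(z)$ and

$$\mathbb E\|\nabla F(z;w)-\nabla f(z)\|^2\le\sigma^2,\qquad \mathbb E\|\nabla F(z;w)-\nabla F(\tilde z;w)\|^2\le\ell_0^2\|z-\tilde z\|^2 .$$

Fix a known convex *shift* $\psi:\mathbb R^n\to\mathbb R$ with $\theta$-Lipschitz gradient. (Concave shifts are handled by exchanging the players.) Define

$$g=f+\psi,\qquad U=S\nabla g,\qquad U(z;w)=S\big(\nabla F(z;w)+\nabla\psi(z)\big),\qquad A=U+N.$$

Let $\ell\ge\theta$ be a mean-square Lipschitz constant of $U(\cdot;w)$, for example $\ell_0+\theta$. Fix $0<\mu\le\theta$, and put $\kappa=\ell/\mu$ and $\chi=\theta/\mu$.

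**Definition 1.** The game $g$ is *$\mu$-regular* if

$$\|a-a'\|\ge\mu\|u-v\|\qquad\text{for all }u,v\in\mathcal Z,\ a\in A(u),\ a'\in A(v).\tag{3}$$

This is a global form of the strong regularity of Robinson (1980).

## 3 ANCHORED RNI APPROACH FOR FNEs

For a *tilt* $t\in\mathbb R^n$, let

$$\Psi_t(z,z')=g(x,y')-g(x',y)+\langle t,z-z'\rangle-\ell\|z-z'\|^2,\qquad P_t(z)=\max_{z'\in\mathcal Z}\Psi_t(z,z'),$$

and let $\bar z_t(z)$ be the maximizer. Thus $P_t$ is the RNI function, with $L=2\ell$, of the game with operator $U+t$. The next two propositions use the normalization $\ell=1$, obtained by dividing $f$ and $\psi$ by $\ell$.

**Proposition 1.** *Suppose that Assumption 1 holds and $\ell=1$. For $z\in\mathcal Z$ and $\nu\in N(z)$, put*

$$r=\|z-\bar z_t(z)\|,\qquad s=\nabla P_t(z)+\nu,\qquad a=U(z)+t+\nu .$$

1. $\|\bar z_t(z)-\bar z_{t'}(\tilde z)\|\le3\|z-\tilde z\|+\|t-t'\|$.
2. *$\nabla P_t(z)$ is $12$-Lipschitz in $z$ and $4$-Lipschitz in $t$. Moreover,*
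$$P_{t'}(z)\le P_t(z)+\langle z-\bar z_t(z),t'-t\rangle+\tfrac12\|t'-t\|^2 .$$
3. *$\frac12r^2\le P_t(z)\le\frac12\|a\|^2$ and $\|a-s\|\le3r$.*
4. *Let $(\bar x,\bar y)=\bar z_t(z)$ and $c=2(z-\bar z_t(z))-t$. Then*
$$c+(s_x,0)\in A(x,\bar y),\qquad c+(0,s_y)\in A(\bar x,y).$$
*In particular, $\|s\|\ge\mu r$ if $g$ is $\mu$-regular.*

Let $G_\alpha(z)=\alpha^{-1}\big(z-\Pi(z-\alpha\nabla P(z))\big)$ be the gradient mapping used by Tsaknakis and Hong. Its norm is at most $\|\nabla P(z)+\nu\|$ for every $\nu\in N(z)$. Part 3 with $\psi=0$ and $t=0$ therefore gives, for all $L\ge2\ell_0$ and $\alpha>0$,

$$P(z)\le R(z)^2/L,\qquad\|G_\alpha(z)\|\le4R(z).\tag{4}$$

By Part 4, RNI descent solves every tilt of a regular game. To return from $g$ to $f$, we use the tilt $-Sp$ and move the *anchor* $p$ toward $\nabla\psi(z)$. Progress is measured by

$$\mathcal L(z,p)=g(z)-\langle p,z\rangle+\psi^*(p)\ \ge\ f(z),$$

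where $\psi^*$ is the convex conjugate.

**Proposition 2.** *Suppose that Assumption 1 holds, $\ell=1$, and $g$ is $\mu$-regular. For each $p$ there is a unique $z(p)$ with $Sp\in A(z(p))$. The envelope $\Phi(p)=\mathcal L(z(p),p)$ satisfies*

$$\mathcal L(z,p)\ge\Phi(p)-\tfrac{13}{\mu}P_{-Sp}(z)\qquad\text{for all }z\in\mathcal Z .$$

**Assumption 2.** One of the following holds, where $f_*\in\mathbb R$:

- (i) $f\ge f_*$ on $\mathcal Z$;
- (ii) $g$ is $\mu$-regular and $\Phi\ge f_*$;
- (iii) $\psi=0$.

The hypotheses of Tsaknakis and Hong's theorem imply Assumptions 1 and 2(i). Case (ii) allows payoffs that are unbounded in both directions.

**Example 1.** *In each case below, $g$ is $\mu$-regular.*

**(a)** *(Unconstrained, bilinear part of any rank.) Let $f=x^TBy+\phi(z)$, where $B\ne0$ has least nonzero singular value $c_1$ and $\nabla\phi$ is $c_1/4$-Lipschitz. Take $\psi=\frac{c_1}4\|z\|^2$ and $(\mu,\theta)=(c_1/4,c_1/2)$. In addition, $\Phi\ge\inf\phi$.*

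**(b)** *(Constrained.) Let $\mathcal X=\mathcal X_1\times\mathcal X_2$ and $\mathcal Y$ be compact, and let*
$$f=x_1^TBy-\tfrac{c_2}2\|y\|^2+\phi_1(x_1,y)+\phi_2(x,y),\qquad c_2>0.$$
*Here $B$ is square with $\sigma_{\min}(B)\ge c_1>0$, the function $\phi_1$ is supported in the interior of $\mathcal X_1\times\mathcal Y$, and $\nabla\phi_1,\nabla\phi_2$ are Lipschitz with constants $c_1/2$ and $c_2/4$. Take $\psi=\frac{c_2}2\|x\|^2$ and $(\mu,\theta)=(c_2/4,c_2)$.*

**(c)** *(One regular player.) Suppose that, for every $x$, the operator $-\nabla_yf(x,\cdot)+N_{\mathcal Y}$ satisfies (3) with constant $\mu_0\le\ell_0$. Take $\psi=\frac\theta2\|x\|^2$ and $(\mu,\theta)=(\mu_0/3,5\ell_0^2/\mu_0)$.*

In (a) and (b), $\chi\le4$ while $\kappa$ can be arbitrarily large, and the algorithm is not given $B$. Case (b) allows nonconcavity in $y$ when $c_1>2c_2$. Case (c) includes all nonconvex-strongly-concave games.

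An instance of (a) is $f=x_1y_1+\frac14(\cos x_2+\cos y_2)$. It has infinitely many isolated FNEs and $\nabla^2_{yy}f$ is singular everywhere, so the nondegeneracy conditions of Su et al. and Dong et al. fail.

It also violates the weak Minty inequality $\langle S\nabla f(z),z-z^*\rangle\ge-c\|\nabla f(z)\|^2$ for every $z^*$ and every $c$. To see this, take an FNE $z^\circ\ne z^*$. The inverse function theorem gives points $z\to z^\circ$ with $S\nabla f(z)=-\iota(z^\circ-z^*)$ as $\iota\downarrow0$. The left side is then negative of order $\iota$, while the right side is of order $\iota^2$.

## 4 PROPOSED ALGORITHM AND THEORETICAL ANALYSIS

The method keeps an iterate $z$, an approximate best response $z'$, and the anchor $p$. Write $u=(x,y')$ and $v=(x',y)$. The vector $h$ estimates $U(u)$, and $d$ estimates $U(v)-U(u)$. A superscript $+$ marks the next iteration.

> **Algorithm 1 (Anchored RNI).**
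>
> Choose $z^0\in\mathcal Z$ and $p^0\in\operatorname{dom}\psi^*$. Set $z'^0=z^0$ and $d^0=0$. Let $h^0$ be the average of $U(z^0;w)$ over $bT$ samples.
>
> For $k=0,\dots,T-1$:
>
> 1. $q=h-Sp+(0,d_y)-2\ell(z-z')$ and $z^+=\Pi\big(z-\frac1{200\ell}q\big)$.
> 2. $z'^+=\Pi\big(z-\frac1{2\ell}(h-Sp+(d_x,0))\big)$.
> 3. $p^+=p+\lambda(\nabla\psi(z^+)-p)$.
> 4. Let $\widehat U$ be the average of $U(\cdot;w)$ over $b$ fresh samples, and set
> $$h^+=\widehat U(u^+)+(1-\gamma)\big(h-\widehat U(u)\big),$$
> $$d^+=\widehat U(v^+)-\widehat U(u^+)+(1-\beta)\big(d-\widehat U(v)+\widehat U(u)\big).$$

A run uses $5bT$ stochastic gradients. The effective tilt at iteration $k$ is $t^k=h^k-U(u^k)-Sp^k$. Call iteration $k$ a *collision* if

$$\operatorname{dist}\big(0,\nabla P_{t^k}(z^{k+1})+N(z^{k+1})\big)<\mu\,\|z^{k+1}-\bar z_{t^k}(z^{k+1})\|.$$

At a collision the iterate is nearly stationary for a tilted RNI function, relative to its distance from its best response. By Proposition 1(4), it yields two points that violate (3). Let $\mathcal C$ be the event that a collision occurs.

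Put $R_0=\operatorname{dist}(Sp^0,A(z^0))$ and

$$\Delta=\mathcal L(z^0,p^0)-f_*+R_0^2/\mu,$$

or $\Delta=R_0^2/\mu$ in case (iii). The default choice $p^0=\nabla\psi(z^0)$ gives $\mathcal L(z^0,p^0)=f(z^0)$ and $R_0=R(z^0)$.

**Theorem 1.** *Under Assumptions 1 and 2, run Algorithm 1 with*

$$\beta=\frac{10^{-4}}\kappa,\qquad b\ge\frac{1000}\beta,\qquad\gamma=\frac{1000\beta^2}b,\qquad\lambda=\frac{\beta^3\ell}{8\theta}.$$

*Then*

$$\frac1T\sum_{k=1}^T\mathbb E\big[R(z^k)^2\,\mathbf 1_{\mathcal C^c}\big]\le C\chi^2\left(\frac{\kappa\ell\Delta}T+\frac{\kappa^2\sigma^2}{T^2}+\frac{\sigma^2}{\kappa^2b^2}\right).\tag{5}$$

*If $f+\psi$ is $\mu$-regular, then $\mathcal C$ is empty and (5) holds without the indicator.*

**Corollary 1.** *Under Assumptions 1 and 2, let $f+\psi$ be $\mu$-regular and take*

$$T=\Big\lceil C\Big(\frac{\chi^2\kappa\ell\Delta}{\epsilon^2}+\frac{\chi\kappa\sigma}\epsilon\Big)\Big\rceil\vee1,\qquad b=\Big\lceil C\Big(\kappa+\frac{\chi\sigma}{\kappa\epsilon}\Big)\Big\rceil.\tag{6}$$

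1. *A uniformly chosen iterate is an $\epsilon$-FNE. The number of stochastic gradients is*
$$O\left(\frac{\chi^3\ell\Delta\sigma}{\epsilon^3}+\frac{\chi^2\sigma^2}{\epsilon^2}+\frac{\chi^2\kappa^2\ell\Delta}{\epsilon^2}+\frac{\chi\kappa^2\sigma}\epsilon+\kappa\right).\tag{7}$$
*With exact gradients, $O(1+\chi^2\kappa\ell\Delta/\epsilon^2)$ evaluations suffice.*
2. *If $0<\Omega=\sup_{\mathcal Z}f-\inf_{\mathcal Z}f<\infty$, then $\Delta$ can be replaced by $2\Omega$ after a preliminary run whose cost does not depend on $\epsilon$.*
3. *If $\psi=0$, restarts give an $\epsilon$-FNE at cost $O\big(\sigma^2/\epsilon^2+\kappa^2\sigma/\epsilon+\kappa^3\log(2+R_0/\epsilon)\big)$.*

**Remark 1 (optimality).** Arjevani et al. (2023, Theorem 3) consider unconstrained minimization under Assumption 1 with initial gap $\Delta_0$. For $\epsilon\le c\sqrt{\ell_0\Delta_0}$, they prove that randomized algorithms querying each sample at a fixed number of points need $\Omega(\ell_0\Delta_0\sigma/\epsilon^3+\sigma^2/\epsilon^2)$ samples in high dimension.

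These problems belong to our class with $\mathcal Y=\{0\}$, $\psi=\ell_0\|x\|^2$, $\chi=2$ and $\kappa=3$. Also $\Delta\le3\Delta_0$, because $\|\nabla f(z^0)\|^2\le2\ell_0\Delta_0$. Hence the first two terms of (7) cannot be improved over the class with bounded $\chi$.

**Remark 2 (the shift cannot be arbitrary).** The indefinite shift $\ell_0(\|x\|^2-\|y\|^2)$ makes every game $\ell_0$-regular. If Theorem 1 allowed it, we would obtain a polynomial-query deterministic algorithm for all smooth games. Bernasconi et al. (2026, Theorem 6.1) exclude this: on a cube in dimension $n$, with $f$ and $\nabla f$ both $1$-Lipschitz, inverse-polynomial accuracy requires $2^{n^{\Omega(1)}}$ queries.

The same analysis also covers the original stationarity measure for arbitrary games. The resulting exponent $3$ is not new.

**Proposition 3.** *Under Assumption 1, take $\psi=0$, $L=2\ell$, $\beta=10^{-4}/\sqrt T$, $b=\lceil1000/\beta\rceil$ and $\gamma=1000/b$. Then, for every $\alpha>0$,*

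$$\frac1T\sum_{k=1}^T\mathbb E\|G_\alpha(z^k)\|^2\le\frac{C(\ell P(z^0)+\sigma^2)}T .$$

## 5 CONCLUSION

For games that are regular after a known convex shift and satisfy Assumptions 1 and 2, the RNI approach finds equilibria with the same exponent that variance reduction attains for mere stationarity. We do not improve that exponent for arbitrary games. We also do not claim that the powers of $\chi$ and $\kappa$ in (7) are optimal. On nonconvex-strongly-concave games, the specialized method of H. Zhang et al. (2026) has better dependence on conditioning.

## A PROOFS

Dividing $f$ and $\psi$ by $\ell$ changes neither the iterates $z^k,z'^k$ nor the event $\mathcal C$. Except in Example 1, we take $\ell=1$, so that $\mu\le\theta\le1$. By Jensen's inequality, $U$ is $1$-Lipschitz.

### A.1 Anchored RNI Approach for FNEs

**Proof of Proposition 1.** Define $K(z,z')=\big(U_x(x,y'),U_y(x',y)\big)$. This map is $1$-Lipschitz in each argument, and $K(z,z)=U(z)$. We have

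$$\nabla_z\Psi_t=K(z,z')+t-2(z-z'),\qquad\nabla_{z'}\Psi_t=-K(z',z)-t+2(z-z').$$

Hence $\Psi_t(z,\cdot)$ is $1$-strongly concave, and its maximizer $\bar z$ satisfies

$$\bar z=\Pi\big(z-\tfrac12(K(\bar z,z)+t)\big),\qquad\Psi_t(z,z')\le P_t(z)-\tfrac12\|z'-\bar z\|^2 .\tag{8}$$

*Part 1.* Let $\varpi$ be the distance between the two maximizers. The fixed-point equation in (8) gives $\varpi\le\frac32\|z-\tilde z\|+\frac12\varpi+\frac12\|t-t'\|$.

*Part 2.* By Danskin's theorem, $\nabla P_t(z)=\nabla_z\Psi_t(z,\bar z)$. The map $\nabla_z\Psi_t$ is $3$-Lipschitz in each of $z,z'$ and $1$-Lipschitz in $t$, so Part 1 gives the constants $12$ and $4$. For the last claim, add $\langle t'-t,z-z'\rangle$ to the inequality in (8) and maximize over $z'$.

*Part 3.* The lower bound is (8) with $z'=z$. Strong concavity at $z'=z$ and $\langle\nu,z-z'\rangle\ge0$ give

$$\Psi_t(z,z')\le\langle a,z-z'\rangle-\tfrac12\|z-z'\|^2\le\tfrac12\|a\|^2 .$$

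Finally, $a-s=\nabla_z\Psi_t(z,z)-\nabla_z\Psi_t(z,\bar z)$ has norm at most $3r$.

*Part 4.* Optimality of $\bar z$ gives $\bar\nu\in N(\bar z)$ with $K(\bar z,z)+\bar\nu=c$. The definition of $s$ gives $K(z,\bar z)+\nu=c+s$. Regrouping the four blocks of these equations, we get

$$U(x,\bar y)+(\nu_x,\bar\nu_y)=c+(s_x,0),\qquad U(\bar x,y)+(\bar\nu_x,\nu_y)=c+(0,s_y).$$

Since $\mathcal Z$ is a product, the added vectors lie in the respective normal cones. The two points are at distance $r$, and the two right sides are at distance $\|s\|$. ∎

**Proof of Proposition 2.** Put $t=-Sp$.

*Step 1 - Existence.* Projected gradient descent on the smooth nonnegative function $P_t$ produces points $z^i$ and vectors $\nu^i\in N(z^i)$ with $\nabla P_t(z^i)+\nu^i\to0$. By Proposition 1(3,4), $U(z^i)+\nu^i\to Sp$. By (3), the sequence $z^i$ is Cauchy. Its limit solves the inclusion because $N$ has a closed graph. Condition (3) also shows that $z(p)$ is unique and $1/\mu$-Lipschitz in $p$.

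*Step 2 - The critical value is smooth.* Let $\Theta(p)=\langle p,z(p)\rangle-g(z(p))$. The vector $\nu(p)=S(p-\nabla g(z(p)))\in N(z(p))$ is Lipschitz in $p$. In the $x$-block,

$$0\le\langle\nu_x(p),x(p)-x(p')\rangle\le\langle\nu_x(p)-\nu_x(p'),x(p)-x(p')\rangle=O(\|p-p'\|^2),$$

and the same holds in the $y$-block. Thus $\langle p-\nabla g(z(p)),z(p')-z(p)\rangle=O(\|p-p'\|^2)$. Expanding $g$ at $z(p)$ yields

$$\Theta(p')-\Theta(p)=\langle p'-p,z(p)\rangle+O(\|p-p'\|^2).$$

So $\nabla\Theta(p)=z(p)$, which is $1/\mu$-Lipschitz.

*Step 3 - Comparison.* Let $\bar z=\bar z_t(z)$ and $r=\|z-\bar z\|$. The equation $K(\bar z,z)+\bar\nu=2(z-\bar z)+Sp$ shows that $\bar z=z(p')$ for some $p'$ with $\|p'-p\|\le3r$. We may assume $\psi^*(p)<\infty$. Then

$$\mathcal L(\bar z,p)-\Phi(p)=\Theta(p)-\Theta(p')-\langle p-p',z(p')\rangle\ge-\frac{9r^2}{2\mu}\ge-\frac9\mu P_t(z).$$

Let $\tilde g=g-\langle p,\cdot\rangle$. The definitions of $\bar z$ and $P_t$ give $\tilde g(\bar x,y)\le\tilde g(z)$ and $\tilde g(x,\bar y)=\tilde g(\bar x,y)+P_t(z)+r^2$. By smoothness,

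$$\tilde g(\bar z)\le\tilde g(x,\bar y)+\tilde g(\bar x,y)-\tilde g(z)+\|x-\bar x\|\|y-\bar y\|\le\tilde g(z)+P_t(z)+\tfrac32r^2 .$$

Hence $\mathcal L(z,p)\ge\mathcal L(\bar z,p)-4P_t(z)$. The claim follows since $\mu\le1$. ∎

**Proof of Example 1.** We use that adding a function with $c$-Lipschitz gradient lowers the constant in (3) by at most $c$.

(a) The Hessian $H$ of $x^TBy$ has no eigenvalue in $(-c_1,0)$. All eigenvalues of $H+\frac{c_1}2I$ therefore have modulus at least $c_1/2$, and $g$ is $c_1/4$-regular.

The function $\mathcal L(\cdot,p)$ is concave along the negative eigenspace of $H$, and $z(p)$ is a critical point of it. Let $z_+$ be the projection of $z(p)$ onto the orthogonal complement of that eigenspace. Then $\Phi(p)\ge\mathcal L(z_+,p)\ge f(z_+)\ge\inf\phi$.

(b) On $\mathcal X_1\times\mathcal Y$, let

$$A_0=M+N,\qquad M=\begin{pmatrix}c_2I&B\\-B^T&c_2I\end{pmatrix}.$$

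The inverse $J=A_0^{-1}$ is everywhere defined and $1/c_2$-Lipschitz, and $\|M^{-1}\|\le1/c_1$. Put $\Xi=S\nabla\phi_1\circ J$. If $J(o)$ is an interior point, then $J=M^{-1}$ near $o$. Otherwise $\Xi$ vanishes near $o$. Thus $\Xi$ is locally, and hence globally, $\frac12$-Lipschitz.

If $a\in A_0(z)+S\nabla\phi_1(z)$, then $z=J(o)$ and $a=o+\Xi(o)$ for some $o$. So this operator satisfies (3) with constant $c_2/2$. The separate block $\frac{c_2}2\|x_2\|^2$ preserves the constant, and adding $\phi_2$ leaves $c_2/4$.

(c) Let $a\in A(x,y)$ and $a'\in A(x',y')$. The hypothesis at $x$, smoothness, and monotonicity of $N_{\mathcal X}$ give

$$\|a_y-a_y'\|\ge\mu_0\|y-y'\|-\ell_0\|x-x'\|,\qquad\|a_x-a_x'\|\ge(\theta-\ell_0)\|x-x'\|-\ell_0\|y-y'\| .$$

Multiply the second inequality by $\mu_0/(2\ell_0)\le\frac12$ and add it to the first. This gives $\frac32\|a-a'\|\ge\ell_0\|x-x'\|+\frac{\mu_0}2\|y-y'\|$, which implies (3) with $\mu=\mu_0/3$. ∎

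### A.2 Proposed Algorithm and Theoretical Analysis

**Notation 1.** At a given iteration, define the errors and the tilt by

$$e=h-U(u),\qquad\xi=d-U(v)+U(u),\qquad t=e-Sp,\qquad\delta=\|z'-\bar z_t(z)\| .$$

Put

$$\rho=\|z^+-z\|,\qquad D=\rho^2+\delta^2+\|\xi\|^2,\qquad m=\nabla\psi(z^+)-p .$$

The vector $\nu=200(z-z^+)-q$ belongs to $N(z^+)$. Let $r,s,a$ be the quantities of Proposition 1 at $(z^+,t,\nu)$.

All of these are determined before the new batch is drawn. We write $\mathbb E_k$ for expectation over that batch. Set $\eta=0$ in case (iii) of Assumption 2 and $\eta=\beta$ otherwise. The potential is

$$\Lambda=P_t(z)+\eta\,\mathcal L(z,p)+\delta^2+\frac2\beta\|\xi\|^2+\frac b{250}\|e\|^2 .$$

**Lemma 1.** *Let $0<\beta\le10^{-4}$, $\beta\le\tau\le1$, $b\ge1000/\beta$, $\gamma=1000\tau^2/b$ and $\lambda=\beta^3/(8\theta)\le1$. Then*

$$\|s\|\le213\sqrt D,\qquad r^2\le2P_t(z)+\tfrac1{20}(\delta^2+\|\xi\|^2),\tag{9}$$

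$$\mathbb E_k[\Lambda^+]\le\Lambda-\frac D3+2\beta^2r^2-\tau^2\|e\|^2-\frac{\beta^4}{32\theta^2}\|m\|^2+\frac{\gamma^2\sigma^2}{100}.\tag{10}$$

*If $\psi=0$, then $m=0$ and the condition on $\lambda$ is not needed.*

**Proof.**

*Step 1 - Descent at a fixed tilt.* We have $q=\nabla_z\Psi_t(z,z')+(0,\xi_y)$. Hence

$$\|q-\nabla P_t(z)\|\le\omega:=3\delta+\|\xi\|,\qquad\omega^2\le10(\delta^2+\|\xi\|^2).$$

Let $\Gamma=\langle\nu,z^+-z\rangle$. Its $x$-part and its $y$-part are both nonnegative, and $\langle q,z^+-z\rangle=-\Gamma-200\rho^2$. The descent lemma and $\omega\rho\le100\rho^2+\omega^2/400$ give

$$P_t(z^+)\le P_t(z)-\Gamma-94\rho^2+\tfrac1{40}(\delta^2+\|\xi\|^2).\tag{11}$$

Together with $r^2\le2P_t(z^+)$, this proves the second part of (9). The first part follows from $\|s\|\le212\rho+\omega$.

*Step 2 - The payoff and the anchor.* We have $\nabla g(z^+)-p=S(a-\nu-e)$. The blockwise signs in Step 1 give $-\langle S\nu,z^+-z\rangle\le\Gamma$. By smoothness and Proposition 1(3),

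$$\mathcal L(z^+,p)-\mathcal L(z,p)\le\Gamma+(\|s\|+3r+\|e\|)\rho+\tfrac12\rho^2 .$$

The Fenchel gap $\psi(z^+)+\psi^*(p)-\langle p,z^+\rangle$ is convex in $p$ and vanishes at $p=\nabla\psi(z^+)$. It is at least $\|m\|^2/(2\theta)$, as we see by testing the supremum that defines $\psi^*(p)$ at $z^+-m/\theta$. Therefore

$$\mathcal L(z^+,p^+)\le\mathcal L(z^+,p)-\frac\lambda{2\theta}\|m\|^2 .$$

Now use (9) and the inequalities $3\beta r\rho\le\frac12\beta^2r^2+\frac92\rho^2$ and $\beta\|e\|\rho\le\tau^2\|e\|^2+\frac14\rho^2$. We obtain

$$\eta\big[\mathcal L(z^+,p^+)-\mathcal L(z,p)\big]\le\Gamma+5\rho^2+0.03D+\tfrac12\beta^2r^2+\tau^2\|e\|^2-\frac{\beta^4}{16\theta^2}\|m\|^2 .\tag{12}$$

This is trivially true when $\eta=0$, since then $m=0$.

*Step 3 - The best response.* The update reads $z'^+=\Pi\big(z-\frac12(K(z',z)+t+(\xi_x,0))\big)$. Comparison with (8) gives $\|z'^+-\bar z_t(z)\|\le\frac12(\delta+\|\xi\|)$. It follows that $\|z'^+-z'\|\le\omega/2$, and so

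$$\|u^+-u\|^2+\|v^+-v\|^2=\rho^2+\|z'^+-z'\|^2\le3D.\tag{13}$$

Proposition 1(1) gives $\delta^+\le\frac12\delta+\frac12\|\xi\|+3\rho+\|t^+-t\|$. Hence

$$(\delta^+)^2\le\tfrac12\delta^2+\tfrac32\|\xi\|^2+54\rho^2+6\|t^+-t\|^2 .\tag{14}$$

It also gives $\|u-v\|=\|z-z'\|\le r+4\rho+\delta$, so that $\|u-v\|^2\le2r^2+34D$.

*Step 4 - The estimators.* We have $e^+=(1-\gamma)e+\zeta$, where $\zeta$ is the centered batch average of

$$[U(u^+;w)-U(u;w)]+\gamma[U(u;w)-U(u)].$$

By (13), $\mathbb E_k\|\zeta\|^2\le(6D+2\gamma^2\sigma^2)/b$. Since $b\gamma/250=4\tau^2$,

$$\tfrac b{250}\big(\mathbb E_k\|e^+\|^2-\|e\|^2\big)\le-4\tau^2\|e\|^2+0.024D+0.008\gamma^2\sigma^2 .\tag{15}$$

Similarly, $\xi^+-(1-\beta)\xi$ is the centered batch average of

$$[U(v^+;w)-U(v;w)]-[U(u^+;w)-U(u;w)]+\beta[U(v;w)-U(u;w)].$$

The second moment of this expression is at most $12D+2\beta^2\|u-v\|^2\le13D+4\beta^2r^2$. Since $\beta b\ge1000$,

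$$\tfrac2\beta\big(\mathbb E_k\|\xi^+\|^2-\|\xi\|^2\big)\le-2\|\xi\|^2+0.026D+0.008\beta^2r^2 .\tag{16}$$

*Step 5 - The change of tilt.* We have $t^+-t=j+\zeta$, where $j=-\gamma e-\lambda Sm$ does not depend on the new batch. Because $\mathbb E_k\zeta=0$, Proposition 1(2) gives

$$\mathbb E_k\big[P_{t^+}(z^+)-P_t(z^+)+6\|t^+-t\|^2\big]\le r\|j\|+\tfrac{13}2\big(\|j\|^2+\mathbb E_k\|\zeta\|^2\big).$$

Here $r\|j\|+\frac{13}2\|j\|^2\le\frac12\beta^2r^2+\|j\|^2/\beta^2$. Using $\gamma\le\beta\tau$, the value of $\lambda$, and $b\ge10^7$, we bound the right side by

$$\tfrac12\beta^2r^2+2\tau^2\|e\|^2+\frac{\beta^4}{32\theta^2}\|m\|^2+0.001\,(D+\gamma^2\sigma^2).\tag{17}$$

*Step 6 - Summation.* Add (11), (12) and (14)-(17). The term $\Gamma$ cancels. In $\mathbb E_k[\Lambda^+]-\Lambda$, the explicit coefficients of $\rho^2$, $\delta^2$ and $\|\xi\|^2$ are $-35$, $-0.475$ and $-0.475$. The remaining multiples of $D$ total $0.081D$. The coefficient of $\beta^2r^2$ is $1.008$, that of $\tau^2\|e\|^2$ is $-1$, and that of $\gamma^2\sigma^2$ is $0.009$. This proves (10). ∎

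**Proof of Theorem 1.** We apply Lemma 1 with $\tau=\beta=10^{-4}\mu$. Let $\widetilde\Lambda=\Lambda-\eta f_*$, with $\widetilde\Lambda=\Lambda$ in case (iii).

*Step 1 - The potential is nonnegative.* This is immediate in cases (i) and (iii). In case (ii), Proposition 1(2,3) gives $P_{-Sp}(z)\le2P_t(z)+\|e\|^2$. Proposition 2 then yields

$$\beta(\mathcal L(z,p)-f_*)\ge-0.0013\,(2P_t(z)+\|e\|^2),$$

and the other terms of $\Lambda$ absorb the right side.

*Step 2 - The initial value.* We have $\xi^0=0$ and $(\delta^0)^2\le2P_{t^0}(z^0)$. The error $e^0$ has mean zero and second moment at most $\sigma^2/(bT)$. By Proposition 1(3), $\mathbb E P_{t^0}(z^0)\le\frac12\big(R_0^2+\sigma^2/(bT)\big)$. Hence

$$\mathbb E\widetilde\Lambda^0\le C\beta\Delta+\sigma^2/T.\tag{18}$$

*Step 3 - Progress without a collision.* At such an iteration $r\le\|s\|/\mu$, and thus $\|a\|\le4\|s\|/\mu$. By (9),

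$$2\beta^2r^2+\beta^2\|a\|^2\le18\cdot10^{-8}\cdot213^2D\le D/3 .$$

Moreover $S\nabla f(z^+)+\nu=a-e-Sm$, so $R(z^+)^2\le3(\|a\|^2+\|e\|^2+\|m\|^2)$. Since $\beta\le\theta$, inequality (10) implies

$$\mathbb E_k[\widetilde\Lambda^+]\le\widetilde\Lambda-\frac{\beta^4}{96\theta^2}R(z^+)^2+\frac{10^4\beta^4\sigma^2}{b^2}.\tag{19}$$

*Step 4 - Telescoping.* Let $I_k$ indicate that none of the iterations $0,\dots,k$ is a collision. It is determined before batch $k$ is drawn, it is nonincreasing in $k$, and $I_k\ge\mathbf 1_{\mathcal C^c}$. Multiply (19) by $I_k$, take expectations and sum, using $\widetilde\Lambda\ge0$. With (18), this gives

$$\frac1T\sum_{k=1}^T\mathbb E[R(z^k)^2\mathbf 1_{\mathcal C^c}]\le\frac{96\theta^2}{\beta^4}\left(\frac{C\beta\Delta}T+\frac{\sigma^2}{T^2}+\frac{10^4\beta^4\sigma^2}{b^2}\right).$$

Substituting $\theta=\chi/\kappa$ and $\beta=10^{-4}/\kappa$, and restoring $\ell$, proves (5). If $g$ is $\mu$-regular, Proposition 1(4) excludes collisions. ∎

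**Proof of Corollary 1.** With (6), each term on the right of (5) is at most $\epsilon^2/3$. Expanding $5bT$ gives (7). With exact gradients, each batch average costs one evaluation.

The bound (5) is affine in $\Delta$. For a random starting point it therefore holds with any upper bound on $\mathbb E\Delta$.

For Part 2, first run to accuracy $\sqrt{\mu\Omega}$. Restart from the output with the default anchor and $f_*=\inf_{\mathcal Z}f$. Then $\mathbb E\Delta\le2\Omega$.

For Part 3, take $\theta=\mu$ and run successively to the accuracies $\epsilon_i=2^{-i}R_0$. Run $i$ has $\ell\,\mathbb E\Delta\le4\kappa\epsilon_i^2$, so by (7) it costs $O(\sigma^2/\epsilon_i^2+\kappa^2\sigma/\epsilon_i+\kappa^3)$. Summing over $i$ proves the claim. ∎

**Proof of Proposition 3.** Apply Lemma 1 with $\tau=1$ and $\eta=0$. By (9), $2\beta^2r^2\le\Lambda/T+D/12$. Also $\gamma^2\le1/T$. Thus

$$\mathbb E_k[\Lambda^+]\le(1+1/T)\Lambda-D/4-\|e\|^2+\sigma^2/T .$$

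Proposition 1(2,3) gives $\mathbb E\Lambda^0\le3P(z^0)+\sigma^2$. Hence $\mathbb E\Lambda^k\le C(P(z^0)+\sigma^2)$ for all $k\le T$. Summing the recursion gives

$$\sum_{k<T}\mathbb E\big[D^k+\|e^k\|^2\big]\le C(P(z^0)+\sigma^2).$$

Here $t=e$, so Proposition 1(2) gives $\|G_\alpha(z^+)\|\le\|s\|+4\|e\|$. The claim now follows from (9). ∎

## B EXTENSION TO LOCALLY REGULAR GAMES

Theorem 1 uses (3) only at pairs of points generated by the iterates, so the assumption can be localized. Call $g$ *$(\mu,\varrho)$-locally regular* if (3) holds whenever $\ell\|u-v\|\le\varrho$ and both $a$ and $a'$ lie within distance $\varrho$ of $S\operatorname{dom}\psi^*$.

**Proposition 4.** *Under Assumptions 1 and 2(i), let $g$ be $(\mu,\varrho)$-locally regular. With the parameters of Theorem 1 and (6), a uniformly chosen iterate $\hat z$ satisfies*

$$\mathbb E[R(\hat z)^2\mathbf 1_{\mathcal C^c}]\le\epsilon^2,\qquad\Pr(\mathcal C)\le\frac{C\mu(\Delta+\sigma\epsilon/\ell)}{\varrho^2}.$$

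**Proof.** The first claim is Theorem 1. For the second, take $\ell=1$.

At a collision, Proposition 1(4) gives a pair that violates (3). Its two points are at distance $r$, and its two operator values are within $3r+\|e\|$ of $Sp$, where $p\in\operatorname{dom}\psi^*$. Local regularity therefore forces $3r+\|e\|>\varrho$. By (9) and Assumption 2(i), we have $r^2\le2\widetilde\Lambda$ and $\|e\|^2\le\widetilde\Lambda$. So $\widetilde\Lambda>\varrho^2/36$ at every collision.

Let $k_*$ be the first collision, or $T-1$ if there is none. This is a stopping time, and (19) holds before it. Hence

$$\frac{\varrho^2}{36}\Pr(\mathcal C)\le\mathbb E\widetilde\Lambda^{k_*}\le C\beta\Delta+\frac{\sigma^2}T+(T-1)\frac{10^4\beta^4\sigma^2}{b^2}\le C\mu(\Delta+\sigma\epsilon),$$

where the last inequality uses (6). ∎

As an application, let $f\ge f_*$, and suppose that the condition in Example 1(c) holds only when $\|a_y\|,\|a_y'\|\le2\varrho$ and $\ell_0\|y-y'\|\le\varrho$. The maximizing player may then have many isolated stationary points. For $\psi=\frac\theta2\|x\|^2$, the set $\operatorname{dom}\psi^*$ consists of the vectors with zero $y$-block. With $\ell=\ell_0+\theta$, the proof of Example 1(c) shows that $g$ is $(\mu,\varrho)$-locally regular for every $\mu\le\mu_0/3$.

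Choose $p^0=(\nabla_xg(z^0),0)$. Then

$$\mu\Delta=\mu\Big(f(z^0)-f_*+\frac{\|\nabla_xf(z^0)\|^2}{2\theta}\Big)+\operatorname{dist}\big(0,-\nabla_yf(z^0)+N_{\mathcal Y}(y^0)\big)^2 .$$

Fix a failure probability and let $\epsilon\le1$. It then suffices that $\mu$ and the maximizing player's initial residual lie below thresholds that do not depend on $\epsilon$. From such a start, Algorithm 1 reaches residual $O(\epsilon)$ with the prescribed probability, using $O(\epsilon^{-3})$ stochastic gradients. This is a constrained and stochastic counterpart of the result of Dong et al. (2026).
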